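# The Exact Price of Calibration Fairness in Kidney Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kidney paired donation (KPD) lets patients with incompatible donors obtain transplants by trading donors. Zhang, Dai and Li (2025) proposed that protected groups be selected at equal rates within each sensitization level. They bounded the price of this requirement for two groups in a dense random graph with finitely many types. We replace their bounds by exact values and then remove the assumptions on the graph. In their model, we show that subgroup prioritization costs exactly nothing with exponentially high probability. For independently sampled pools with general compatibility rules and any number of groups, we identify the almost sure limit of the price of fairness. For the number of transplants, we give a closed form under an explicit condition and show that their bound for this objective can fail. Finally, for arbitrary graphs with independent group memberships, we prove that the worst-case asymptotic price is given exactly by a binomial formula.

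## 1. Introduction

### 1.1. Kidney paired donation and calibration fairness

Many patients who need a kidney have a willing donor with the wrong blood type or tissue type. A KPD program pools such pairs and arranges short cycles in which each donor gives to the patient of the next pair. The program usually maximizes the number of transplants or an expected utility.

The resulting allocation may treat protected groups unequally, because blood types and sensitization vary across groups. Zhang, Dai and Li (2025) address this by randomizing over exchange plans so that groups have equal average selection rates at each sensitization level. We call their criterion *calibration fairness*. Its *price* is the fraction of the optimal utility that it sacrifices (Bertsimas et al. 2011).

### 1.2. The price of fairness in KPD programs and related problems

The theory of large KPD pools builds on the efficient allocations described by Roth et al. (2007) and Ashlagi and Roth (2014). Dickerson et al. (2014) and McElfresh and Dickerson (2018) use these allocations to price the prioritization of highly sensitized patients. For calibration fairness, the best guarantees we know are the three propositions of Zhang et al. (2025), reviewed in Section 2.2. All these analyses use dense random graphs, whereas real pools are often sparse (Ashlagi et al. 2012).

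Other work treats general instances with different goals. Blum et al. (2017) study individual rationality on an arbitrary graph whose vertices are assigned to hospitals at random. Duppala et al. (2023) and Chang et al. (2026) give algorithms for fair lotteries over packings. Castera et al. (2024) bound the price of opportunity fairness under matroid constraints. In a matroid, agents can be dropped one at a time. In a KPD program, dropping a patient cancels a whole cycle.

### 1.3. Our contributions

First, we reduce the loss from subgroup prioritization from $o(N)$ to exactly zero, with no slack in the priority constraints (Theorem 1). For cycle utilities determined by types, this holds down to the optimal order of edge probability.

Second, we determine the limiting price of fairness (Theorem 2). The result allows any number of groups, continuous features and correlated compatibility, and it implies the general bound of Zhang et al. (2025). For the number of transplants, we obtain a closed form under an explicit condition (Theorem 3). We also give a counterexample to their bound for that objective (Section 5.2).

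Third, we give a finite-sample bound that holds on every compatibility graph, and we prove that its leading term is best possible (Theorem 4). This identifies exactly when the dense-graph bound survives without any assumption on the graph.

All proofs are in the supplementary material.

## 2. Review of the optimization framework and known bounds

### 2.1. KPD program with a fairness constraint

Let $V$ be a pool of $N$ incompatible pairs. Pair $v$ has a sensitization level $R_v\in\{1,\dots,M\}$ and a protected group $A_v\in\{0,\dots,K-1\}$, where $K\ge2$. Let $V_j$ be the set of pairs at level $j$, let $V_{aj}$ be those in group $a$, and put $\hat w_j(a)=|V_{aj}|/|V_j|$. Empty levels are ignored.

An *exchange* is a set $c$ of at most $k$ pairs that can be selected together, such as a cycle or a subset used for recourse. It has a utility $u(c)\ge0$ that does not depend on the protected groups. If several cycles share a vertex set, we keep the best one. A *plan* is a family of disjoint exchanges, and $\mathrm{Opt}$ is the largest total utility of a plan.

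A distribution over plans selects each pair $v$ with some probability $\pi_v$. It is *fair with tolerance $l$* if

$$
\Big||V_{aj}|^{-1}\sum_{v\in V_{aj}}\pi_v-|V_{a'j}|^{-1}\sum_{v\in V_{a'j}}\pi_v\Big|\le l
$$

whenever $V_{aj}$ and $V_{a'j}$ are nonempty. Let $\mathrm{Fair}_l$ be the largest expected utility of such a distribution, and set

$$
\mathrm{PoF}_l=1-\mathrm{Fair}_l/\mathrm{Opt}.
$$

An upper bound on $\mathrm{PoF}_0$ applies to every tolerance. Our limits hold for every sequence $l_N\to0$. This includes exact fairness and the tolerances of order $1/N$ recommended by Zhang et al. (2025).

We also use the unconstrained problem with a bonus $\lambda_j(a)\in\mathbb R$ for each selected pair in $V_{aj}$:

$$
\mathrm{Opt}(\lambda)=\max_{\text{plans }F}\ \sum_{c\in F}\Big\{u(c)+\sum_{v\in c}\lambda_{R_v}(A_v)\Big\}.
$$

For probability vectors $\omega=(\omega_j)$ on the groups, let

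$$
\Lambda(\omega)=\Big\{\lambda:\ \sum_a\omega_j(a)\lambda_j(a)=0\text{ for all }j\Big\}.
$$

### 2.2. The blood-type model and known bounds

In the *blood-type model*, a pair has a type $t=(b_1,b_2,j)$, which records the donor's blood type, the patient's blood type and the level. Types and groups are drawn independently across pairs with fixed probabilities $\mu_{t,a}$. Types of total probability zero are discarded.

ABO-incompatible edges are absent. Every other edge appears independently, with a positive probability determined by the two types. The usual choice is $1-r_j$, where $r_j$ is the panel-reactive antibody (PRA) score of the recipient. Whether $c$ is an exchange, and its utility, depend only on its induced subgraph and its types.

Write $S_{aj}=\sum_{b_1,b_2}\mu_{b_1,b_2,j,a}$, assumed positive, and $w_j(a)=S_{aj}/\sum_{a'}S_{a'j}$. For $K=2$, Zhang et al. (2025) state three results.

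- Their Proposition 1 says that one group can be prioritized within each type, up to $o(N)$ exceptions, at a utility loss of $o(N)$.
- Their Proposition 2, after rearrangement, bounds the asymptotic price by
$$
L=1-\min_{t=(b_1,b_2,j),\ a}\frac{\Pr(A=a\mid t)}{w_j(a)}.\tag{1}
$$
- Their Proposition 3 gives a further bound for the number of transplants, which we recall in Section 5.2.

## 3. Price of fairness under random graph models

### 3.1. Efficiency loss of subgroup prioritization

Suppose that each type comes with a ranking of the groups. A plan *respects the rankings* if, whenever it selects a pair, it also selects every pair of the same type in a higher-ranked group. This is the priority requirement described by Zhang et al. (2025), with their slack $\epsilon$ set to zero.

**Theorem 1.** *In the blood-type model, let $\mathcal A_N$ be the event that, for every choice of rankings, some plan of utility exactly $\mathrm{Opt}$ respects them. There are constants $C_1,C_2>0$ such that the following hold.*

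*(a) $\Pr(\mathcal A_N)\ge1-C_1e^{-C_2N}$.*

*(b) Suppose that the exchanges are the cycles of length at most $k$, with utilities determined by their sequences of types. Let the edge probabilities vary with $N$, with every ABO-compatible edge having probability at least $p_N$. Then $\Pr(\mathcal A_N)\ge1-C_1N^2e^{-C_2Np_N^2}$.*

By the Borel–Cantelli lemma, the loss is almost surely zero for all large $N$. In (b), this holds whenever $p_N\ge C\sqrt{\log N/N}$ for a large constant $C$.

This order cannot be lowered. Take one type with blood types $(\mathrm O,\mathrm O)$, two equally likely groups, $k=2$, $u(c)=2$ and $Np_N^2=\frac12\log N$. The two-way cycles form an Erdős–Rényi graph. With high probability, it has a matching covering $N-o(N)$ vertices and a diverging number of isolated vertices (Bollobás 2001). One of these is then in the preferred group with high probability, so nobody in the other group may be selected. About half of the utility is lost.

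### 3.2. The exact price for general utilities

We now consider a wider class of pools, which we call the *sampling model*. The variables $(X_v,A_v)$ are independent and identically distributed. The feature $X_v$ takes values in any measurable space and determines $R_v$. Each ordered pair of vertices also carries an independent uniform variable $\xi_{vv'}$. Whether $c$ is an exchange, and its utility $u(c)\in[0,\bar u]$, are fixed measurable functions of $(X_v)_{v\in c}$ and $(\xi_{vv'})_{v,v'\in c}$, invariant under reordering the vertices. We assume that exchanges of positive utility occur with positive probability.

This class contains the blood-type model. It also allows compatibility determined by antigen profiles, continuous survival scores and random failure probabilities.

Let $p(a\mid x)=\Pr(A=a\mid X=x)$ and $w_j(a)=\Pr(A=a\mid R=j)>0$. Define

$$
\theta(x)=\min_a\frac{p(a\mid x)}{w_{R(x)}(a)},\qquad L=1-\operatorname{ess\,inf}\theta(X),\qquad \tau=1-E\theta(X).
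$$

In the blood-type model, this $L$ equals (1). For two groups, $\tau$ is the total variation distance between the groups' feature distributions at a given level, averaged over levels.

**Theorem 2.** *In the sampling model, suppose that $\theta(X)>0$ almost surely. For each $\lambda$, the ratio $\mathrm{Opt}(\lambda)/N$ converges almost surely to a constant $\rho(\lambda)$, and $\rho(0)>0$. For $l_N\to0$, almost surely,*

$$
\lim_{N\to\infty}\mathrm{PoF}_{l_N}=1-\frac{\min_{\lambda\in\Lambda(w)}\rho(\lambda)}{\rho(0)}\ \le\ \min\Big\{L,\ \frac{\bar u\,\tau}{\rho(0)}\Big\}.
$$

If the hypothesis on $\theta$ fails, then $L=1$ and the bound $L$ is trivial. Thus Theorem 2 contains Proposition 2 of Zhang et al. (2025). A single rare, unbalanced type can push $L$ close to one, but it contributes at most its probability to $\tau$.

In the blood-type model, the limit comes from a linear program whose size does not depend on $N$. Following Zhang et al. (2025), a *template* is a typed digraph that forms an exchange and has positive probability of being induced. Let template $i$ have utility $u_i$ and $h_{ti}$ vertices of type $t$. Put

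$$
\mathcal Z=\Big\{(z,y):\ z_i\ge0,\quad 0\le y_{t,a}\le\mu_{t,a},\quad \sum_ih_{ti}z_i=\sum_ay_{t,a}\ \text{ for all }t\Big\}.
$$

Let $\rho^{\rm opt}$ be the maximum of $\sum_iu_iz_i$ over $\mathcal Z$. Let $\rho^{\rm fair}$ be the maximum under the additional requirement that, for some rates $q_1,\dots,q_M$,

$$
\sum_{b_1,b_2}y_{b_1,b_2,j,a}=q_jS_{aj}\qquad\text{for all }a,j.\tag{2}
$$

**Corollary 1.** *In the blood-type model with all $\mu_{t,a}>0$, we have $\mathrm{PoF}_{l_N}\to1-\rho^{\rm fair}/\rho^{\rm opt}$ almost surely.*

### 3.3. Maximizing the number of transplants

In the blood-type model, let the exchanges be cycles of length at most $k$, where $k\ge3$, and let $u(c)=|c|$. Assume that $\mu_{b_1,b_2,j,a}>0$ and $\mu_{\mathrm A,\mathrm B,j,a}=\mu_{\mathrm B,\mathrm A,j,a}$ for all indices.

This symmetry holds in the population underlying Proposition 3 of Zhang et al. (2025). There, donor and patient share a group of frequency $\mu_a$, their blood types are independent with frequencies $\mu_{b\mid a}$, and the level is independent with frequencies $\nu_j$. Keeping only incompatible pairs gives

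$$
\mu_{b_1,b_2,j,a}\ \propto\ \nu_j\,\mu_a\,\mu_{b_1\mid a}\,\mu_{b_2\mid a}\times\begin{cases}r_j,&b_1\text{ can donate to }b_2,\\1,&\text{otherwise.}\end{cases}\tag{3}
$$

Their text displays the factor $r_j$ in both cases, but their sampling scheme and the formulas in their bound follow (3).

A pair with $b_1\ne b_2$ is *overdemanded* if $b_1$ can donate to $b_2$, and *underdemanded* if $b_2$ can donate to $b_1$. In group $a$ at level $j$, let $D_{aj}$ be the overdemanded mass and $T_{aj}$ the mass that is not underdemanded. Put $T=\sum_{a,j}T_{aj}$ and $\mu_{b_1,b_2}=\sum_{j,a}\mu_{b_1,b_2,j,a}$.

In the allocation of Roth et al. (2007) and Ashlagi and Roth (2014), overdemanded pairs create places for four underdemanded classes $e$. The masses of these places are

$$
\sigma_{\mathrm A,\mathrm O}=\mu_{\mathrm O,\mathrm A}+\mu_{\mathrm O,\mathrm{AB}},\quad
\sigma_{\mathrm B,\mathrm O}=\mu_{\mathrm O,\mathrm B},\quad
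\sigma_{\mathrm{AB},\mathrm A}=\mu_{\mathrm A,\mathrm{AB}}+\mu_{\mathrm O,\mathrm{AB}},\quad
\sigma_{\mathrm{AB},\mathrm B}=\mu_{\mathrm B,\mathrm{AB}}.
$$

Let $\sigma=\sum_e\sigma_e$ and $U_{aj}=\sigma\min_e\mu_{e,j,a}/\sigma_e$, and define

$$
q_j^-=\min_a\frac{T_{aj}}{S_{aj}},\qquad q_j^+=\max_a\frac{T_{aj}}{S_{aj}},\qquad \bar q_j=\min_a\frac{T_{aj}+U_{aj}}{S_{aj}}.
$$

We use the condition

$$
\frac{D_{aj}}{S_{aj}}\le q_j^-\ \text{ and }\ q_j^+\le\bar q_j\ \text{ for all }a,j,\qquad \sum_{a,j}\bar q_jS_{aj}\ge T+\sigma.\tag{4}
$$

Its first part ensures that no overdemanded pair has to be dropped. The other parts ensure that there are enough underdemanded pairs to fill the places.

**Theorem 3.** *Under (4), $\mathrm{PoF}_{l_N}\to\Delta/(T+\sigma)$ almost surely, where*

$$
\Delta=\min_q\Big\{\sum_{a,j}(T_{aj}-q_jS_{aj})_+:\ \sum_{a,j}(q_jS_{aj}-T_{aj})_+\le\sigma\Big\}.\tag{5}
$$

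*The limit is zero if and only if $\sum_{a,j}(q_j^+S_{aj}-T_{aj})\le\sigma$.*

*For two groups, let $S_j^+$ and $S_j^-$ be the masses $S_{aj}$ of the groups with the larger and smaller ratio $T_{aj}/S_{aj}$, breaking ties arbitrarily. Then*

$$
\Delta=\max_{\kappa\in\{0,\ S_1^+/S_1^-,\ \dots,\ S_M^+/S_M^-\}}\Big\{\sum_j(q_j^+-q_j^-)\min(S_j^+,\kappa S_j^-)-\kappa\sigma\Big\}.\tag{6}
$$

All sensitization levels draw on the single budget $\sigma$. A surplus at one level can therefore cover a deficit at another, which a level-by-level bound misses.

## 4. Price of fairness on arbitrary graphs

We now fix any pool, with any levels, exchanges and utilities, such that $\mathrm{Opt}>0$. Only the groups are random. They are independent, with $\Pr(A_v=a)=p_v(a)\ge p_*>0$.

The idea of an arbitrary graph with random labels comes from Blum et al. (2017), whose labels are identically distributed. Here $p_v$ may depend in any way on the position of $v$ in the graph, so one group may be systematically harder to match. Sparse random graphs are covered by conditioning on their features and edges.

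Define the imbalance and the smallest group share by

$$
\hat L=1-\min_{v,a}\frac{p_v(a)}{\hat w_{R_v}(a)},\qquad \hat w_*=\min_{j,a}\hat w_j(a),
$$

where a ratio with denominator zero is $+\infty$. Fix an optimal plan $F^*$ without looking at the groups, and let $m=\mathrm{Opt}^2/\sum_{c\in F^*}u(c)^2$. For the number of transplants, $m\ge\mathrm{Opt}/k$.

For $0\le L<1$ and $0\le w\le1/2$, define

$$
\Psi_k(L,w)=1-\min_{i\in\mathbb Z,\ kw<i\le k}\frac{E(i-B)_+}{i-kw},\qquad B\sim\mathrm{Binomial}\big(k,\ w+(1-w)L\big).
$$

**Theorem 4.** *(a) There is an absolute constant $C$ such that, for every pool and every $x>0$, with probability at least $1-e^{-x}$,*

$$
\mathrm{PoF}_0\le\Psi_k(\hat L,\hat w_*)+Cp_*^{-k}\sqrt{\frac{MK+x}{m}}.
$$

*(b) Let $k,K\ge2$, $0\le L<1$ and $0<w\le1/K$. There are pools with one level, $u(c)=|c|$, fixed $p_*$ and $m$ of order $N$, for which $(\hat L,\hat w_*)\to(L,w)$ and $\mathrm{PoF}_{l_N}\to\Psi_k(L,w)$ in probability.*

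*(c) We have $L\le\Psi_k(L,w)\le1-(1-L)^k$. Moreover,*

$$
\Psi_k(L,w)=L\quad\text{if and only if}\quad\{w+(1-w)L\}^k\ge L.
$$

Suppose, for example, that two groups are equally common at each level. With two-way cycles, the asymptotic bound $L$ holds on all graphs. With three-way cycles, it holds on all graphs exactly when $L\le\sqrt5-2$. Above this threshold, the worst-case price is $1-(1-L)^2(5+L)/4$.

Part (a) also applies when the only exchanges are those of $F^*$. The guarantee is therefore attained by solving the usual KPD problem once, followed by a linear program for the probability of keeping each chosen exchange.

## 5. Numerical studies

This section evaluates the formulas above. No simulation is involved.

### 5.1. A population with two ethnic groups

The second example of Zhang et al. (2025) has 90% White and 10% Asian American pairs. Their frequencies of O, A, B and AB are $(0.45,0.40,0.11,0.04)$ and $(0.40,0.275,0.255,0.07)$. Let $\bar\gamma=\sum_j\nu_jr_j<0.4$.

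On the unnormalized scale of (3), $\sigma=0.28782\,\bar\gamma$. The ratios $U_{aj}/(\nu_j\mu_a)$ are $0.1304$ and $0.1568$. Table 1 gives the other quantities, where $\nu_jd_j=\sum_a(q_j^+S_{aj}-T_{aj})$.

**Table 1.** Quantities in Theorem 3.

| $r_j$ | $T_{aj}/S_{aj}$, White | $T_{aj}/S_{aj}$, Asian | $\max_aD_{aj}/S_{aj}$ | $\bar q_j$ | $d_j$ |
|---|---|---|---|---|---|
| 0.05 | 0.3097 | 0.3794 | 0.035 | 0.646 | 0.02433 |
| 0.25 | 0.4817 | 0.5078 | 0.130 | 0.734 | 0.01213 |
| 0.45 | 0.5851 | 0.5922 | 0.187 | 0.787 | 0.00412 |
| 0.65 | 0.6541 | 0.6519 | 0.226 | 0.822 | 0.00018 |
| 0.90 | 0.7137 | 0.7058 | 0.265 | 0.853 | 0.00074 |

The table verifies the first two parts of (4). The White group attains $\bar q_j$ at every level, so $\sum\bar q_jS_{aj}-T>0.117>\sigma$, which verifies the third.

Hence fairness is asymptotically free exactly when $\sum_j\nu_jd_j\le0.28782\,\bar\gamma$. This holds, for instance, when 85% of patients have PRA $0.05$ and 15% have PRA $0.25$. Proposition 3 of Zhang et al. (2025) gives a positive bound there.

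### 5.2. A counterexample to the earlier transplant bound

With one level and two groups, Proposition 3 of Zhang et al. (2025) asserts that the asymptotic price is at most

$$
\frac1{T+\sigma}\max\Big\{T_0-\frac{S_0}{S_1}(T_1+\tilde R_1),\ \ T_1-\frac{S_1}{S_0}(T_0+\tilde R_0),\ \ 0\Big\},\tag{7}
$$

where $\tilde R_a=\sum_e\min\{\sigma_e,\,2\mu_{e,a}-\sigma_e\}$. Its hypotheses are $\bar\gamma<0.4$ and $1.5\bar\mu_{\mathrm A}>\bar\mu_{\mathrm O}>\bar\mu_{\mathrm A}>\bar\mu_{\mathrm B}>\bar\mu_{\mathrm{AB}}$ for the population frequencies.

Take PRA $0.05$. Give group 1 weight $0.7$ and blood-type frequencies $(0.55,0.45,0,0)$. Give group 0 weight $0.3$ and frequencies $(0,0,0.9,0.1)$. The population frequencies $(0.385,0.315,0.27,0.03)$ satisfy the hypotheses. On the scale of (3),

$$
T_1=0.0263375,\qquad S_1=0.1995875,\qquad T_0=0.01365,\qquad S_0=0.04065.
$$

The nonzero places are $\sigma_{\mathrm A,\mathrm O}=0.0086625$ and $\sigma_{\mathrm{AB},\mathrm B}=0.00135$. Thus $T+\sigma=0.05$ and $\tilde R_1=-\tilde R_0=0.0073125$, and (7) is less than $0.136$.

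No donor in group 0 can give to a patient in group 1, so every cycle stays within one group. Within a group, a cycle contains at least as many overdemanded as underdemanded pairs. The largest selectable masses are therefore $0.035$ in group 1 and $0.015$ in group 0, both attained by two-way cycles. A common selection rate is at most $0.035/S_1$, so

$$
1-\frac{\rho^{\rm fair}}{\rho^{\rm opt}}\ \ge\ 1-\frac{0.035\,(S_0+S_1)}{0.05\,S_1}\ >\ 0.157.
$$

The zero frequencies are inessential. Both (7) and $\rho^{\rm opt}$ are continuous in $\mu$, and $\rho^{\rm fair}$ is upper semicontinuous by compactness. By Corollary 1, the limiting price exceeds (7) for all sufficiently close positive frequencies.

### 5.3. Worst-case prices on arbitrary graphs

Table 2 shows that longer cycles and smaller minority groups raise the worst-case price above $L$.

**Table 2.** Values of $\Psi_k(L,w)$.

| $(k,w)$ | $L=0.05$ | $L=0.10$ | $L=0.20$ | $L=0.30$ |
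|---|---|---|---|---|
| $(2,\,0.5)$ | 0.050 | 0.100 | 0.200 | 0.300 |
| $(3,\,0.5)$ | 0.050 | 0.100 | 0.200 | 0.351 |
| $(2,\,0.2)$ | 0.050 | 0.136 | 0.317 | 0.477 |
| $(3,\,0.2)$ | 0.076 | 0.156 | 0.345 | 0.561 |

## 6. Discussion

We have determined the limiting price of calibration fairness in sampled pools and its worst-case asymptotic value on arbitrary graphs. The closed form in Theorem 3 needs condition (4). When that condition fails, Corollary 1 still gives the exact price. Theorem 4 needs independent group memberships given the graph, and we have not optimized the factor $p_*^{-k}$ in its error term.

---

# Supplementary material

## A. Proofs

We use two standard inequalities.

*Bounded differences* (McDiarmid 1989). Suppose that changing the $i$th of several independent inputs changes $Z$ by at most $d_i$. Then $\Pr(Z-EZ\ge s)\le\exp(-2s^2/\sum_id_i^2)$, and likewise for $-Z$.

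*Chaining for VC classes.* For a class $\mathcal H$ of VC dimension at most $d$, fixed points $\zeta_i$, weights $u_i$ and independent uniform signs $\varepsilon_i$,

$$
E\sup_{H\in\mathcal H}\sum_i\varepsilon_iu_i1\{\zeta_i\in H\}\le C\sqrt d\,\|u\|_2.\tag{S1}
$$

This is Dudley's inequality combined with the covering bound $(2/\epsilon)^{Cd}$ in $L^2(Q)$, where $Q$ puts mass $u_i^2/\|u\|_2^2$ at $\zeta_i$ (Vershynin 2018, Theorems 8.1.3 and 8.3.18).

### A.1. Proof of Theorem 1

In part (a), copies of a template are induced copies. In part (b), we instead take the templates to be the ABO-compatible cyclic sequences of types, and their copies to be cycles with those types.

Build a copy one position at a time. A new vertex of the correct type extends a partial copy with probability at least $\eta$. In (a), $\eta$ is a positive constant, because there are finitely many templates. In (b), we may take $\eta=p_N^2$, because each new vertex needs at most two edges.

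The next lemma refines the successive matching argument of Zhang et al. (2025, Lemma S1). It gives a rate and allows some edges to have been examined already.

**Lemma S1.** *Condition on all types and groups. Fix a set $W_0$ of at most $n/4$ vertices, and condition also on the edges inside it. For a template with $s$ positions, let $W_1,\dots,W_s$ be disjoint $n$-sets of the corresponding types, determined by this information. They may intersect $W_0$. With conditional probability at least $1-4kn^2e^{-\eta n/4}$, their union splits into $n$ copies of the template.*

*Proof.* Suppose that $W_1\cup\dots\cup W_i$ has been split into $n$ partial copies, using only edges inside this union and inside $W_0$. We match these partial copies to $W_{i+1}$.

Call a combination of a partial copy and a new vertex *blocked* if both meet $W_0$. Each partial copy, and each new vertex, is in at most $n/4$ blocked combinations. The unblocked combinations depend on disjoint sets of unexamined edges. They therefore give valid extensions independently, each with probability at least $\eta$.

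If the valid extensions contain no perfect matching, Hall's theorem gives sets of sizes $h$ and $n+1-h$ on opposite sides with no valid extension between them. We may take $1\le h\le(n+1)/2$. These sets span at least $hn/4$ unblocked combinations, and they can be chosen in at most $2\binom nh\binom n{h-1}\le2n^{2h}$ ways.

Put $y=n^2e^{-\eta n/4}$. If $y\le1/2$, the failure probability is at most $2\sum_{h\ge1}y^h\le4y$. If $y>1/2$, the bound $4y$ is trivial. A union bound over fewer than $k$ rounds completes the proof. ∎

*Proof of Theorem 1.*

**Step 1: An integer program.** Let $\mu_*$ be the smallest positive $\mu_{t,a}$. Except with exponentially small probability, every class $(t,a)$ of positive mass has at least $\mu_*N/2$ members. Condition on such types and groups, and let $n_t$ count the pairs of type $t$.

Let $I$ be the number of templates, which we may assume positive. Let $(Z_i)$ maximize $\sum_iu_iZ_i$ over nonnegative integers with $\sum_ih_{ti}Z_i\le n_t$ for all $t$. Every plan gives a feasible point, so $\mathrm{Opt}\le\sum_iu_iZ_i$. Fix the rankings. It suffices to realize these counts while respecting them.

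**Step 2: Rare and common templates.** Put $\epsilon=\mu_*/(4kI)$. One of the $I+1$ intervals $(\epsilon^{g+1}N,\epsilon^gN]$, $0\le g\le I$, contains no $Z_i$. Fix this $g$ and put $n_0=\lfloor\epsilon^{g+1}N\rfloor$. Every template in use is either *rare*, with $Z_i\le n_0$, or *common*, with $Z_i>\epsilon^gN$.

**Step 3: Realizing the rare templates.** For each position of each rare template, reserve $n_0$ vertices from the highest-ranked nonempty group of the required type. The reserved sets can be chosen disjoint, because their union $W_0$ has size

$$
|W_0|\le kIn_0\le\mu_*\epsilon^gN/4.
$$

Apply Lemma S1, with no edges previously examined, to obtain $n_0$ copies of each rare template $i$. Keep $Z_i$ of them and release the other vertices. Only edges inside $W_0$ have been examined.

**Step 4: Realizing the common templates.** For each type $t$, select further unused vertices in order of group rank until $\sum_ih_{ti}Z_i$ have been selected in total. The vertices kept in Step 3 belong to the top nonempty group, so the whole selection respects the rankings.

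Distribute the new vertices among the positions of the common templates, giving $Z_i$ vertices to each position of template $i$. Since $|W_0|\le Z_i/4$ for every common template, Lemma S1 applies and splits these vertices into the required copies.

**Step 5: The failure probability.** For large $N$, every application of Lemma S1 has $\epsilon^{I+1}N/2\le n\le N$. The construction thus fails with probability at most $4kIN^2\exp(-\eta\epsilon^{I+1}N/8)$. The number of possible rankings is a constant. A union bound over them, followed by an adjustment of constants, proves both parts. ∎

### A.2. Proofs of Theorem 2 and Corollary 1

**Lemma S2.** *For every pool,*

$$
\mathrm{Fair}_0=\min_{\lambda\in\Lambda(\hat w)}\mathrm{Opt}(\lambda).\tag{S2}
$$

*For every $\omega$ and every $\lambda\in\Lambda(\omega)$,*

$$
\mathrm{Fair}_l\le\mathrm{Opt}(\lambda)+N\|\lambda\|_\infty\Big(l+\max_j\|\hat w_j-\omega_j\|_1\Big).\tag{S3}
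$$

*Proof.* Let $Y_{aj}=\sum_{v\in V_{aj}}\pi_v$. Exact fairness says that $(Y_{aj})_a$ is proportional to $\hat w_j$ for each $j$. Equivalently, $Y$ is orthogonal to $\Lambda(\hat w)$. The fair problem is a bounded linear program, and the empty plan is feasible. Linear programming duality gives (S2).

With tolerance $l$, write $Y_{aj}=|V_j|\hat w_j(a)(q_j+e_{aj})$, where $0\le q_j\le1$ and $|e_{aj}|\le l$. Then $|\sum_{a,j}\lambda_j(a)Y_{aj}|$ is at most the last term of (S3). The expected utility plus $\sum_{a,j}\lambda_j(a)Y_{aj}$ is at most $\mathrm{Opt}(\lambda)$, which proves (S3). ∎

*Proof of Theorem 2.*

**Step 1: A law of large numbers.** Let $f(c)$ be a bounded score determined symmetrically by the features, groups and noise variables on $c$. Let $Z_N=\max_F\sum_{c\in F}f(c)$. Solving two disjoint subpools separately gives $EZ_{n+n'}\ge EZ_n+EZ_{n'}$. By Fekete's lemma, $EZ_N/N\to\sup_nEZ_n/n$.

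Order the vertices, and attach each noise variable to its later endpoint. This groups the data into $N$ independent blocks. Whatever the block of $v$ contains, $Z_N$ exceeds the optimum without $v$ by an amount in $[0,\|f\|_\infty]$. Bounded differences and the Borel–Cantelli lemma give

$$
Z_N/N\to\sup_nEZ_n/n\qquad\text{almost surely.}\tag{S4}
$$

This defines $\rho(\lambda)$ and shows that $\rho(0)>0$. Also let $Z_N(\lambda)$ be the optimum with bonuses alone, omitting $u$, and let $\beta(\lambda)$ be the limit of $Z_N(\lambda)/N$.

Both $\mathrm{Opt}(\lambda)/N$ and $Z_N(\lambda)/N$ are $1$-Lipschitz in $\|\cdot\|_\infty$. On one event of probability one, they therefore converge uniformly on bounded sets, and $\hat w\to w$. We work on this event in Steps 2 and 3.

**Step 2: The multipliers stay bounded.** Call a level *active* if, for some $s\le k$, the first $s$ vertices form an exchange containing that level with positive probability. Almost surely, no exchange meets an inactive level. We can thus choose a minimizer $\lambda^N$ in (S2) that vanishes on inactive levels.

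Suppose that $\|\lambda^N\|_\infty\to\infty$ along a subsequence. Along a further subsequence, $e^N=\lambda^N/\|\lambda^N\|_\infty$ converges to a nonzero $e\in\Lambda(w)$ supported on active levels. Since $u\ge0$,

$$
\|\lambda^N\|_\infty Z_N(e^N)\le\mathrm{Opt}(\lambda^N)=\mathrm{Fair}_0\le\bar uN.
$$

Hence $\beta(e)=0$.

On the other hand, all $w_j(a)$ are positive. So $\max_ae_j(a)\ge0$ for every $j$, with strict inequality at some active level. With positive probability, the first $s$ vertices form an exchange containing this level. Given the features and noise, every assignment of groups to them has positive probability, because $\theta(X)>0$.

In particular, with positive probability each of these vertices receives a group maximizing its bonus under $e$. Thus $EZ_s(e)>0$, and (S4) gives $\beta(e)>0$. This contradiction shows that $(\lambda^N)$ is bounded.

**Step 3: Identifying the limit.** Take a subsequence along which $\mathrm{Fair}_0/N$ tends to its limit inferior and $\lambda^N\to\lambda^*$. Then $\lambda^*\in\Lambda(w)$ and $\liminf\mathrm{Fair}_0/N=\rho(\lambda^*)$.

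By (S3), $\limsup\mathrm{Fair}_{l_N}/N\le\rho(\lambda)$ for every $\lambda\in\Lambda(w)$. Since $\mathrm{Fair}_0\le\mathrm{Fair}_{l_N}$, the point $\lambda^*$ minimizes $\rho$ on $\Lambda(w)$, and $\mathrm{Fair}_{l_N}/N$ converges to this minimum.

**Step 4: The explicit bounds.** Generate the groups by the following standard splitting. Give each vertex an independent uniform variable $\upsilon_v$, and call it *retained* if $\upsilon_v\le\theta(X_v)$. Draw the group of a retained vertex from $w_{R_v}$. Draw the group of any other vertex from

$$
\frac{p(\cdot\mid X_v)-\theta(X_v)w_{R_v}}{1-\theta(X_v)}.
$$

This leaves the law of the pool unchanged.

Let $F^\circ$ be an optimal plan on the retained vertices, chosen without looking at groups. For $\lambda\in\Lambda(w)$, its expected bonus is zero. Hence $E\,\mathrm{Opt}(\lambda)\ge E\,u(F^\circ)$.

Deleting a vertex lowers the optimum by at most $\bar u$, and $\tau N$ vertices are deleted on average. Therefore $\rho(\lambda)\ge\rho(0)-\bar u\tau$.

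The retained set also contains $\{v:\upsilon_v\le1-L\}$ almost surely. This subset is a pool from the original model, of independent size $\mathrm{Binomial}(N,1-L)$. By Step 1, its expected optimum is $(1-L)\rho(0)N+o(N)$. Therefore $\rho(\lambda)\ge(1-L)\rho(0)$. ∎

*Proof of Corollary 1.* Write $j(t)$ for the level of type $t$. We claim that

$$
\rho(\lambda)=\max_{(z,y)\in\mathcal Z}\Big\{\sum_iu_iz_i+\sum_{t,a}\lambda_{j(t)}(a)y_{t,a}\Big\}.\tag{S5}
$$

The template counts and selected class counts of any plan, divided by $N$, satisfy the constraints of $\mathcal Z$ with empirical frequencies in place of $\mu$. Scaling by $1-o(1)$ puts them in $\mathcal Z$. This proves the upper bound.

Conversely, take $(z,y)\in\mathcal Z$. Split each positive $z_i$ among assignments of groups to its positions, giving each position of type $t$ the group $a$ independently with probability $y_{t,a}/\sum_{a'}y_{t,a'}$. These labelled templates use mass exactly $y_{t,a}$ of each class.

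Multiply their weights by $(1-\epsilon)N$ and round down. With probability tending to one, the pool has enough vertices in each class, and Lemma S1 with $W_0=\varnothing$ realizes all these copies. Letting $\epsilon\downarrow0$ proves (S5).

Constraint (2) says that the array of selected masses by group and level is orthogonal to $\Lambda(w)$. Linear programming duality in (S5) gives $\min_{\Lambda(w)}\rho=\rho^{\rm fair}$. Also $\rho(0)=\rho^{\rm opt}$, so Theorem 2 completes the proof. ∎

### A.3. Proof of Theorem 3

By Corollary 1, it suffices to compute the two linear programs.

**Step 1: Upper bounds.** Give blood types O, A, B and AB the ranks $0,1,1,2$. A donor's rank is at most the recipient's rank. So in any cycle, the total of patient rank minus donor rank is nonnegative.

This difference is $2$ for an $(\mathrm O,\mathrm{AB})$ pair and $1$ for any other overdemanded pair. It is at most $-1$ for an underdemanded pair and $0$ otherwise. The selected underdemanded mass is therefore at most $\sigma$, and $\rho^{\rm opt}\le T+\sigma$.

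A fair solution with rates $q$ selects underdemanded mass at least $(q_jS_{aj}-T_{aj})_+$ from group $a$ at level $j$. Thus $q$ is feasible in (5), and its utility is

$$
\sum_{a,j}q_jS_{aj}=T+\sum_{a,j}(q_jS_{aj}-T_{aj})_+-\sum_{a,j}(T_{aj}-q_jS_{aj})_+\ \le\ T+\sigma-\Delta.\tag{S6}
$$

**Step 2: Choosing the rates.** Moving $q_j$ to the nearest point of $[q_j^-,q_j^+]$ increases neither sum in (5). Hence there is a minimizer in these intervals, and it satisfies $q\le\bar q$ by (4).

Move this minimizer along the segment towards $\bar q$. The objective does not increase. By (4), the sum in the constraint reaches $\sigma$ at some point. We obtain a minimizer with $q^-\le q\le\bar q$ and $\sum(q_jS_{aj}-T_{aj})_+=\sigma$.

**Step 3: Selecting the masses.** If $q_jS_{aj}\ge T_{aj}$, select all pairs of this group and level that are not underdemanded. From each of the four classes $e$, also select mass $(q_jS_{aj}-T_{aj})\sigma_e/\sigma$. This mass is available because $q_jS_{aj}-T_{aj}\le U_{aj}$.

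If $q_jS_{aj}<T_{aj}$, select all overdemanded pairs. Then select a common fraction of each class $(b,b)$, $(\mathrm A,\mathrm B)$ and $(\mathrm B,\mathrm A)$ to reach mass $q_jS_{aj}$. This is possible because $D_{aj}\le q_j^-S_{aj}$.

The selection satisfies (2). It contains all overdemanded pairs, mass exactly $\sigma_e$ of each class $e$, and equal masses of $(\mathrm A,\mathrm B)$ and $(\mathrm B,\mathrm A)$.

**Step 4: Forming cycles.** Put all $(\mathrm O,\mathrm{AB})$ pairs in three-way cycles with $(\mathrm A,\mathrm O)$ and $(\mathrm{AB},\mathrm A)$ pairs. In the remaining selection, classes $(b_1,b_2)$ and $(b_2,b_1)$ have equal masses, so it splits into two-way cycles.

Equality holds in (S6), so $\rho^{\rm fair}=T+\sigma-\Delta$. The unselected pairs of classes $(b,b)$, $(\mathrm A,\mathrm B)$ and $(\mathrm B,\mathrm A)$ can be added in two-way cycles, so $\rho^{\rm opt}=T+\sigma$. The objective in (5) vanishes exactly when $q\ge q^+$, which gives the criterion for zero price.

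**Step 5: Two groups.** Write $q_j=q_j^-+x_j$, with $0\le x_j\le g_j:=q_j^+-q_j^-$. Then (5) minimizes $\sum_jS_j^+(g_j-x_j)$ subject to $\sum_jS_j^-x_j\le\sigma$. Its dual is

$$
\max_{\kappa\ge0}\ \sum_jg_j\min(S_j^+,\kappa S_j^-)-\kappa\sigma.
$$

This concave, piecewise linear function attains its maximum at zero or at a breakpoint, which proves (6). ∎

### A.4. Proof of Theorem 4

Write $p=w+(1-w)L$, and define

$$
\varphi(\kappa)=E\{1+\kappa(kw-B)\}_+,\qquad \kappa\ge0,\quad B\sim\mathrm{Binomial}(k,p).
$$

This function is convex and piecewise linear. Its possible breakpoints are $1/(i-kw)$, for integers $kw<i\le k$, and its value at such a point is $E(i-B)_+/(i-kw)$. Its slope is $-k(1-w)L\le0$ before the first of these points and is nonnegative after the last. Hence

$$
\min_{\kappa\ge0}\varphi(\kappa)=1-\Psi_k(L,w).\tag{S7}
$$

The main step shows that no balanced system of bonuses can remove more than a fraction $\Psi_k$ of the expected value of one exchange. The comparison with a binomial variable by convexity is in the spirit of Hoeffding (1963) and Bentkus (2004).

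**Lemma S3.** *Let $A_1,\dots,A_s$, with $s\le k$, be independent with laws $p_1,\dots,p_s$. Let $\omega_i$ be probability vectors with $\omega_i(a)\ge w$ and $p_i(a)\ge(1-L)\omega_i(a)$ for all $a$. If the functions $f_i$ satisfy $\sum_a\omega_i(a)f_i(a)=0$, then*

$$
E\Big\{1+\sum_if_i(A_i)\Big\}_+\ge1-\Psi_k(L,w).
$$

*Proof.* Let $a_i$ minimize $f_i$, and write $f_i(a_i)=-(1-w)\kappa_i$ with $\kappa_i\ge0$. With $\delta_a$ denoting a point mass, the vector $\omega_i'=(\omega_i-w\delta_{a_i})/(1-w)$ is a probability vector. Under it, $f_i$ has mean $w\kappa_i$.

We have $p_i\ge(1-L)(1-w)\omega_i'=(1-p)\omega_i'$. We can therefore generate the $A_i$ using independent $\mathrm{Bernoulli}(p)$ variables $J_i$. We draw $A_i$ from $\omega_i'$ when $J_i=0$, and from the residual law when $J_i=1$. In both cases,

$$
E\{f_i(A_i)\mid J_i\}\ge\kappa_i(w-J_i).
$$

For $s<i\le k$, set $\kappa_i=0$ and add further independent variables $J_i$. Conditional Jensen's inequality gives

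$$
E\Big\{1+\sum_if_i(A_i)\Big\}_+\ge E\Big\{1+\sum_{i=1}^k\kappa_i(w-J_i)\Big\}_+.
$$

The right side is convex and symmetric in $(\kappa_1,\dots,\kappa_k)$. Averaging over permutations shows that it is at least $\varphi(\sum_i\kappa_i/k)$. Now apply (S7). ∎

*Proof of part (a).*

**Step 1: Restriction to one plan.** Discard the exchanges of zero utility from $F^*$. For $c\in F^*$, let $\zeta_c\in\mathbb R^{MK}$ have coordinates $|c\cap V_{aj}|/u(c)$. These vectors are independent, because the exchanges are disjoint. Every subfamily of $F^*$ is a plan, so

$$
\mathrm{Opt}(\lambda)\ge\sum_{c\in F^*}u(c)(1+\lambda\cdot\zeta_c)_+.\tag{S8}
$$

**Step 2: Truncation.** Put $b=p_*^{-k}$, and define the deterministic function

$$
g_c(\lambda)=E\min\{b,(1+\lambda\cdot\zeta_c)_+\}.
$$

Suppose that $\lambda\in\Lambda(\omega)$, that every $\omega_j(a)\ge w$, and that $p_v\ge(1-L)\omega_{R_v}$ for all $v$. We claim that

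$$
g_c(\lambda)\ge1-\Psi_k(L,w).\tag{S9}
$$

Every assignment of groups to $c$ has probability at least $1/b$. If some assignment has $1+\lambda\cdot\zeta_c>b$, it alone contributes at least $1$ to $g_c(\lambda)$. This suffices, since $1-\Psi_k\le\varphi(0)=1$. Otherwise the truncation has no effect, and Lemma S3 gives (S9).

**Step 3: A bound uniform in the bonuses.** Let $\mathcal H$ consist of the sets $\{\zeta:\lambda\cdot\zeta>s\}$. Its VC dimension is at most $MK+1$. Put

$$
D=\sup_{H\in\mathcal H}\sum_{c\in F^*}u(c)\big[\Pr(\zeta_c\in H)-1\{\zeta_c\in H\}\big].
$$

We have $\min\{b,(1+y)_+\}=\int_0^b1\{y>s-1\}\,ds$. Together with (S8), this gives, simultaneously for all $\lambda$,

$$
\mathrm{Opt}(\lambda)\ge\sum_{c\in F^*}u(c)g_c(\lambda)-bD.\tag{S10}
$$

Write $\|u\|_2^2=\sum_{c\in F^*}u(c)^2$. Symmetrization and (S1) give $ED\le2C\sqrt{MK+1}\,\|u\|_2$. Changing $\zeta_c$ changes $D$ by at most $u(c)$. Thus, with probability at least $1-e^{-x}$,

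$$
D\le\big(2C\sqrt{MK+1}+\sqrt{x/2}\big)\|u\|_2.
$$

**Step 4: Conclusion.** Inequality (S9) is a deterministic statement about all admissible $(\omega,\lambda,L,w)$. We may therefore apply it to the realized $\hat w$, $\hat L$ and $\hat w_*$, and to a minimizer in (S2). Then (S10) gives

$$
\mathrm{Fair}_0\ge\{1-\Psi_k(\hat L,\hat w_*)\}\,\mathrm{Opt}-bD.
$$

Dividing by $\mathrm{Opt}=\sqrt m\,\|u\|_2$ proves (a). ∎

*Proof of part (b).* Let $\omega(0)=w$, and let $\omega(a)=(1-w)/(K-1)$ for $a\ne0$. Take $\lfloor wN/k\rfloor$ disjoint directed $k$-cycles, and leave the other vertices isolated. Give the cycle vertices and the isolated vertices the respective group laws

$$
(1-L)\omega+L\delta_0\qquad\text{and}\qquad(1-L)\omega+L\,\frac{\omega-w\delta_0}{1-w}.
$$

Their mixture with weights $w$ and $1-w$ is $\omega$. Hence $\hat w\to\omega$ and $(\hat L,\hat w_*)\to(L,w)$ in probability. We may take $p_*=(1-L)w$, and $m=\lfloor wN/k\rfloor$.

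Let $\kappa$ minimize $\varphi$, and put $\lambda(a)=k\kappa(w-1\{a=0\})$. Then $\lambda\in\Lambda(\omega)$. The numbers $B_c$ of group-0 vertices in the cycles are independent $\mathrm{Binomial}(k,p)$ variables, and

$$
\mathrm{Opt}(\lambda)=k\sum_c\{1+\kappa(kw-B_c)\}_+.
$$

Thus $\mathrm{Opt}(\lambda)/\mathrm{Opt}\to\varphi(\kappa)$ in probability. By (S3) and (S7), $\mathrm{PoF}_{l_N}\ge\Psi_k(L,w)-o_P(1)$.

The matching upper bound follows from (a), because $\Psi_k$ is continuous at $(L,w)$. Indeed, each term in its definition is continuous. If $kw$ is an integer, one extra term appears for slightly smaller values of $w$. That term tends to infinity as its denominator tends to zero, so it does not affect the minimum. ∎

*Proof of part (c).* At the first breakpoint $\kappa_0=1/\{k(1-w)\}$, we have $\varphi(\kappa_0)=1-L$. Hence $\Psi_k\ge L$. The right derivative there is

$$
E\big[(kw-B)1\{B<k\}\big]=k(1-w)(p^k-L).
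$$

By convexity, $\kappa_0$ is a minimizer exactly when $p^k\ge L$.

Finally, $p\ge(1-L)w$ and $1-p=(1-L)(1-w)$. So each value of $B$ has at least $(1-L)^k$ times its probability under $B'\sim\mathrm{Binomial}(k,w)$. By Jensen's inequality,

$$
\varphi(\kappa)\ge(1-L)^kE\{1+\kappa(kw-B')\}_+\ge(1-L)^k.
$$

Together with (S7), this gives $\Psi_k(L,w)\le1-(1-L)^k$. ∎
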